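\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Consistent Community Detection\\ in the CHIP Model for Continuous-time Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of timestamped events are often clustered by counting the events on each node pair and applying spectral clustering to the counts. For the \emph{Community Hawkes Independent Pairs (CHIP)} model with $n$ nodes, $k$ communities and duration $T$, Arastuie, Paul and Xu bounded the error rate of this procedure by a multiple of $k^2/(nT)$. We give a short, elementary proof of their bound. It uses no Gaussian approximation and quotes no theorem on random matrices or on $k$-means. It also makes explicit how large $T$ has to be, and we show that in very sparse networks a condition of this kind cannot be avoided.
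\end{abstract}

\section{Introduction}

Emails, phone calls and trades each link two participants at one instant, and they tend to come in bursts. The CHIP model of Arastuie, Paul and Xu \cite{chip} describes such data by placing an independent Hawkes process on every node pair, with parameters determined by the communities of the two nodes. Their main theorem \cite[Theorem 1]{chip} bounds the fraction of nodes that spectral clustering on the event counts assigns to the wrong community.

The original proof chains together four outside results: a central limit theorem for Hawkes processes, the Bandeira--van Handel bound on the norm of a Gaussian matrix \cite{bvh}, the Davis--Kahan theorem \cite{dk}, and an error bound for approximate $k$-means \cite{lr}. Most of the difficulty lies in the second, which itself combines a comparison of trace moments, a norm bound for Gaussian Wigner matrices, and Gaussian concentration. The proof also treats the counts as exactly Gaussian, which the central limit theorem does not justify when $n$ grows with $T$.

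This paper makes three contributions.
(1) We prove the theorem directly for the Hawkes counts. The random matrix theory is replaced by \emph{one weighted count of walks, carried out a step at a time}.
(2) We replace ``$T\to\infty$'' by two explicit inequalities. For fixed Hawkes parameters, both hold once $T$ exceeds a threshold that does not depend on $n$ or $k$.
(3) We show that at the sparsest scale discussed in \cite{chip}, a baseline rate of order $\log n/(nT)$, the bound for two communities is true if the leading constant is large and false if it is small.

\section{Background}

\subsection{Hawkes Processes}
\label{sec:hawkes}

A Hawkes process with parameters $\mu>0$ and $0\le\alpha<\beta$ starts empty at time $0$ and has intensity $\mu+\sum_{t_i<t}\alpha e^{-\beta(t-t_i)}$. Write
\[
m=\frac{\alpha}{\beta},\qquad \nu=\frac{\mu}{1-m},\qquad \sigma^2=\frac{\mu}{(1-m)^3}.
\]
We use its standard construction from clusters \cite{ho}. Immigrant events arrive as a Poisson process of rate $\mu$. Every event independently has children according to a Poisson process whose rate at lag $t>0$ is $\alpha e^{-\beta t}$, so it has a Poisson$(m)$ number of children in all. The Hawkes process consists of the immigrants and their descendants.

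The mean intensity $g$ solves $g'=\beta\mu-(\beta-\alpha)g$ with $g(0)=\mu$. Hence the expected number of events in $[0,T]$ is
\begin{equation}
\label{eq:mean}
\rho=\nu T-\nu m\,\frac{1-e^{-(\beta-\alpha)T}}{\beta-\alpha}.
\end{equation}

\subsection{Related Work}

Like \cite{chip}, we follow the plan that Lei and Rinaldo \cite{lr} used for the stochastic block model: bound the noise, then the eigenvector error, then the clustering error. Zhao et al.\ \cite{zhao} extend \cite{chip} to dependent node pairs and finite $T$. They still pass through a Gaussian approximation, with a constant that may depend on $n$. Norm bounds for sub-exponential entries can also be obtained by chaining \cite{dsw}.

Each of our three lemmas has predecessors. Exponential moments of Hawkes counts are derived from clusters in \cite{hrr,leblanc}, and Lemma \ref{lem:count} is a centered version of that calculation. The labelling of steps in Lemma \ref{lem:walk} goes back to F\"uredi and Koml\'os \cite{fk}, and trace moments are bounded step by step in, for example, \cite{hkpx}. The set of \emph{active nodes} in that lemma is an idea of Fang \cite{fang}, which we know through its extension by Meller \cite[Section 4]{meller}. Meller uses this set to decompose an operator on a space of polynomials and obtains much finer estimates than we need. We apply it directly to walks, which dispenses with the orthogonal polynomials, polynomial moment inequalities and nets of that argument. Lemma \ref{lem:cluster} combines the residual argument of Davis and Kahan \cite{dk} with a comparison of distances between partitions in the spirit of Meil\u{a} \cite{meila}. All three lemmas are proved in full below.

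\section{The CHIP Model}

We work in the setting of \cite[Theorem 1]{chip}. The $n$ nodes are divided into $k\ge2$ blocks, and $|a|$ is the size of block $a$. The unordered node pairs carry independent Hawkes processes, with parameters $(\mu_1,\alpha_1,\beta_1)$ inside a block and $(\mu_2,\alpha_2,\beta_2)$ between blocks. We attach the same subscripts to $m,\nu,\sigma,\rho$. As in \cite{chip}, we assume
\begin{equation}
\label{eq:standing}
|a|\asymp n/k,\qquad \nu_1>\nu_2,\qquad \nu_1\asymp\nu_2,\qquad \sigma_1\asymp\sigma_2 .
\end{equation}
Subject to this, $k$ and all six parameters may vary with $n$ and $T$.

\subsection{Estimation Procedure}

Let $N$ be the symmetric matrix of event counts in $[0,T]$, with zero diagonal. Let the columns of $\hat U$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $N$. Spectral clustering returns any partition of the rows of $\hat U$ into $k$ clusters whose $k$-means cost is at most $1+\epsilon$ times the minimum. The misclustering error rate $r$ is the fraction of wrongly labelled nodes under the best one-to-one matching of clusters with blocks.

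We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, constants depend only on $\epsilon$ and on the constants in \eqref{eq:standing}.

\section{Theoretical Analysis of Estimated Community Assignments}

Three quantities govern the error: the signal, the noise, and the size of a large burst. They are, respectively,
\[
\gamma=\frac nk\,T(\nu_1-\nu_2),\qquad s=\sigma_1\sqrt{nT},\qquad h=\frac{\sigma_1^2}{\nu_1}=\frac1{(1-m_1)^2}.
\]

\begin{thm}
\label{thm:main}
There is a constant $K$ for which the following holds. Suppose that $T$ is large enough that
\[
\text{\rm(i)}\quad \rho_1-\rho_2\ge\tfrac12T(\nu_1-\nu_2)
\qquad\text{and}\qquad
\text{\rm(ii)}\quad \max\{\gamma,s\}\ge Kh\log n .
\]
Then, with probability at least $1-1/n$,
\[
r\lesssim\frac{s^2}{\gamma^2}=\frac{k^2}{nT}\,\frac{\sigma_1^2}{(\nu_1-\nu_2)^2}.
\]
\end{thm}

The rate and the probability are those of \cite{chip}, where the result is stated for $T\to\infty$. Condition (i) is weaker than the convention $\rho_1=\nu_1T$, $\rho_2=\nu_2T$ adopted there. By \eqref{eq:mean}, it holds whenever
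\[
T\ge\frac{2\nu_1m_1}{(\nu_1-\nu_2)(\beta_1-\alpha_1)}.
\]
Since $\log n\le\sqrt n$, condition (ii) holds whenever $T\ge K^2h^2/\sigma_1^2$. Neither threshold involves $n$ or $k$. For fixed Hawkes parameters, the theorem therefore covers $T\to\infty$ with $n$ and $k$ growing at arbitrary rates.

Sparse networks are covered as well. Fix the kernels and the ratio $\mu_1/\mu_2$, so that (i) holds for large $T$. Then (ii) holds as soon as $nT\mu_1$ exceeds a large constant times $\min\{k\log n,\log^2n\}$. For bounded $k$, this reaches the scale $\mu\asymp\log n/(nT)$. The discussion in \cite{chip} asserts the bound at this scale with no restriction on the leading constant, but a restriction is needed.

\begin{prop}
\label{prop:sparse}
Fix $0<\alpha<\beta$, common to all node pairs. Take two equal blocks, $T=n$, and $\mu_1=2\mu_2=2c\log n/(nT)$. If $c>0$ is small enough in terms of $\alpha$ and $\beta$, then spectral clustering with exact $k$-means has $P(r\ge1/4)\to1$ as $n\to\infty$.
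\end{prop}

In this example \eqref{eq:standing} and (i) hold, and $s^2/\gamma^2$ is of order $1/\log n$. So (ii) cannot be deleted, and here it is sharp up to the value of $K$. Theorem \ref{thm:main} is proved in Appendix \ref{sec:proofs}. Proposition \ref{prop:sparse}, which plays no part in that proof, is proved in Appendix \ref{sec:sparse}.

\section{Conclusion}

The error bound for spectral clustering in the CHIP model follows from an exponential moment of a branching process, a count of walks, and elementary facts about projections. Working with the counts themselves also reveals something that the Gaussian approximation misses: in a very sparse network, individual bursts can take over the leading eigenvectors.

We have treated the undirected model of \cite[Theorem 1]{chip}, and have not revisited the supplementary variants of that theorem or the results on parameter estimation. The count of walks uses the independence of node pairs, so it does not apply as it stands to the dependent models of \cite{zhao}.

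\appendix

\section{Proofs}
\label{sec:proofs}

We state three lemmas, deduce the theorem, and then prove the lemmas. The first concerns a single node pair.

\begin{lem}
\label{lem:count}
Let $X$ be the number of events of a Hawkes process in $[0,T]$, minus its mean. Then
\[
E e^{\pm\theta X}\le e^{4\sigma^2T\theta^2}\qquad\text{for }0\le\theta\le(1-m)^2/4.
\]
Consequently, if $v\ge32\sigma^2T$ and $R\ge\max\{\sqrt v,\,4/(1-m)^2\}$, then
\begin{equation}
\label{eq:bern}
E|X|^\ell\le\tfrac12\,\ell!\,vR^{\ell-2}\qquad\text{for all integers }\ell\ge2 .
\end{equation}
\end{lem}

The second controls the noise matrix.

\begin{lem}
\label{lem:walk}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent, centered, and satisfy \eqref{eq:bern} with $R\ge\sqrt v$. Then, for every even $q\ge2$,
\[
E\tr W^q\le n\,\bigl(2\sqrt{nv}+5qR\bigr)^q .
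\]
\end{lem}

The third is deterministic. Let $U$ be the $n\times k$ matrix whose columns are the indicator vectors of the blocks, scaled to unit length.

\begin{lem}
\label{lem:cluster}
Let $M=UBU^\top+W$ with $B$ and $W$ symmetric, $B\succeq\delta I$ for some $\delta>0$, and $\|W\|\le\delta/2$. Then spectral clustering on $M$ has
\[
r\le16(2+\epsilon)\,\frac{\max_a|a|}{n}\,\frac{\|WU\|_F^2}{\delta^2}.
\]
\end{lem}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $K\ge1$. If $\gamma<Ks$, the claim follows from $r\le1$. We may thus assume $\gamma\ge Ks$, and then (ii) gives $\gamma\ge Kh\log n$. Moreover $s\le\gamma\le nT\nu_1=s^2/h$, so $h\le s$.

Put $W=N-E[N]$. Since $E[N]+\rho_1I$ has entries $\rho_1$ within blocks and $\rho_2$ between them,
\[
N+\rho_1I=UBU^\top+W,\qquad B=(\rho_1-\rho_2)\operatorname{diag}(|a|)+\rho_2zz^\top,\qquad z_a=\sqrt{|a|}.
\]
Adding $\rho_1I$ does not change $\hat U$. By (i), $B\succeq\delta I$ with $\delta=(\rho_1-\rho_2)\min_a|a|\gtrsim\gamma$.

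By \eqref{eq:standing}, $(1-m_2)^{-2}=\sigma_2^2/\nu_2\asymp h$. Lemma \ref{lem:count} therefore gives \eqref{eq:bern} for all entries of $W$, with
\[
nv\asymp s^2,\qquad \sqrt v\le R\lesssim h+s/\sqrt n\lesssim s .
\]
Apply Lemma \ref{lem:walk} with $q=2\lceil\log 2n\rceil$. By Markov's inequality, except with probability $ne^{-q}\le1/(4n)$,
\[
\|W\|\le e\bigl(2\sqrt{nv}+5qR\bigr)\lesssim s+h\log n\le 2\gamma/K .
\]
The implied constants do not involve $K$, so a large enough $K$ gives $\|W\|\le\delta/2$.

It remains to bound $\|WU\|_F$. Let $L$ be either triangular half of $W$. The $nk$ entries $(LU)_{ia}$ are normalized sums over disjoint sets of node pairs. They are therefore independent, with second moments at most $v$ and fourth moments at most $3v^2+12vR^2/|a|$. Hence
\[
E\|LU\|_F^2\lesssim ks^2,\qquad \operatorname{Var}\|LU\|_F^2\lesssim nkv^2+k^2vR^2\lesssim (ks^2)^2/n .
\]
Chebyshev's inequality for the two halves gives $\|WU\|_F^2\lesssim ks^2$, except with probability $1/(2n)$. Lemma \ref{lem:cluster} now yields $r\lesssim s^2/\gamma^2$.
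\end{proof}

\subsection*{Proof of Lemma \ref{lem:count}}

\begin{proof}
Let $\phi(x)=e^x-1-x$. Let $Z$ be the size of the cluster formed by an immigrant and all its descendants, so $EZ=1/(1-m)$. For an immigrant at time $t$, let $Z_t\le Z$ count the events of its cluster up to time $T$. The exponential formula for Poisson processes gives
\begin{equation}
\label{eq:campbell}
\log Ee^{\pm\theta X}=\mu\int_0^TE\phi(\pm\theta Z_t)\,dt\le\mu T\,E\phi(\theta Z).
\end{equation}
Choose $y\in[0,2\theta/(1-m)]$ with $y-m(e^y-1)=\theta$. This is possible because $\phi(y)\le y^2\le\theta$ on that interval, so the left side, which equals $(1-m)y-m\phi(y)$, is at least $\theta$ at the right endpoint.

Let $f_j$ be the moment generating function at $\theta$ of the number of events in the first $j$ generations of a cluster. Then $f_0=1$ and $f_{j+1}=\exp\{\theta+m(f_j-1)\}$. By induction $f_j\le e^y$, and so $Ee^{\theta Z}\le e^y$. Thus
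\[
E\phi(\theta Z)\le e^y-1-\frac{\theta}{1-m}=\frac{\phi(y)}{1-m}\le\frac{4\theta^2}{(1-m)^3},
\]
and \eqref{eq:campbell} proves the first claim. For the second, take $\theta=1/R$:
\[
\frac{E|X|^\ell}{\ell!\,R^\ell}\le E\bigl[\phi(X/R)+\phi(-X/R)\bigr]\le2\bigl(e^{v/(8R^2)}-1\bigr)\le\frac{v}{2R^2}.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:walk}}

\begin{proof}
Expand $E\tr W^q$ over closed walks of length $q$ in the complete graph. A walk contributes only if it crosses each of its undirected edges at least twice. Label every step of such a walk \emph{first}, \emph{middle} or \emph{last}, according to its place among the crossings of its edge. Give weight $\sqrt v$ to first and last steps, and weight $(j+2)R$ to a middle step along an edge that has been crossed $j$ times before. The weights on an edge crossed $\ell$ times multiply to $\frac12\ell!\,vR^{\ell-2}$. By \eqref{eq:bern}, a walk contributes at most the product of its weights.

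Call an edge \emph{open} if its first step has been taken and its last has not. Call a node \emph{active} if it is the current position or lies on an open edge. Both notions depend only on the labelled steps taken so far. A step from $u$ to $w$ is of exactly one of three kinds.
\begin{itemize}
\item \emph{Up}: $w$ becomes active. This must be a first step, so $u$ stays active.
\item \emph{Down}: $u$ ceases to be active. This must be a last step along the \emph{only} open edge at $u$.
\item \emph{Level}: the set of active nodes does not change.
\end{itemize}
One node is active at the start and one at the end, so there are as many up steps as down steps. We may therefore divide the weight of each up step by $\sqrt n$ and multiply that of each down step by $\sqrt n$ without changing the product.

Now fix the starting node and the first $t<q$ labelled steps, and add up the weights of all possible next labelled steps.
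\begin{itemize}
\item There are at most $n$ up steps, each of weight $\sqrt{v/n}$.
\item There is at most one down step, of weight $\sqrt{nv}$.
\item A level step ends at one of at most $q$ active nodes, so those labelled first or last weigh at most $2q\sqrt v\le2qR$ in total. Those labelled middle weigh at most $3qR$ in total, because $j+2\le3j$ and the crossing numbers $j$ sum to at most $q$.
\end{itemize}
The sum is at most $2\sqrt{nv}+5qR$, whatever the past. Summing over step $q$, then over step $q-1$, and so on, and finally over the $n$ starting nodes, proves the lemma.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:cluster}}

\begin{proof}
The projection $Q=I-\hat U\hat U^\top$ commutes with $M$. The $n-k$ smallest eigenvalues of $UBU^\top$ are zero, so Weyl's inequality gives $\|QM\|\le\|W\|\le\delta/2$. From $QUB=(QM)(QU)-QWU$ we get $\delta\|QU\|_F\le\frac\delta2\|QU\|_F+\|WU\|_F$, that is,
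\[
\|QU\|_F\le2\|WU\|_F/\delta .
\]

Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each estimated cluster. The estimated partition has $k$-means cost $\|(I-\Pi)\hat U\|_F^2$. The true partition has cost $k-\|U^\top\hat U\|_F^2=\|QU\|_F^2$. Since $U=\hat U(\hat U^\top U)+QU$ and $\|\hat U^\top U\|\le1$,
\[
D:=\|(I-\Pi)U\|_F^2\le\bigl(\sqrt{1+\epsilon}+1\bigr)^2\|QU\|_F^2\le8(2+\epsilon)\|WU\|_F^2/\delta^2 .
\]

For each of the $k$ clusters $b$, put $x_b=\max_a|a\cap b|/|a|$. With $0/0=0$ for empty clusters,
\[
D=k-\sum_{a,b}\frac{|a\cap b|^2}{|a|\,|b|}\ge\sum_b(1-x_b).
\]
Match each cluster having $x_b>1/2$ to a block attaining the maximum. No block is used twice, since two clusters cannot each hold more than half of it. Complete the matching arbitrarily. The block $a$ matched to $b$ has $|a|(1-x_b)$ wrongly labelled nodes if $x_b>1/2$, and at most $|a|\le2|a|(1-x_b)$ otherwise. Hence $nr\le2D\max_a|a|$.
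\end{proof}

\section{Failure in Very Sparse Networks}
\label{sec:sparse}

\subsection*{Proof of Proposition \ref{prop:sparse}}

\begin{proof}
Constants here may depend on $\alpha$ and $\beta$, and $n$ is large. ``With high probability'' means with probability tending to $1$.

\emph{Bursts create two large eigenvalues.} An event has a child within one time unit with a fixed probability $p\in(0,1)$. Let $x=\lfloor\log n/(2\log(1/p))\rfloor$. Considering an immigrant before time $T/2$ followed by a chain of $x$ such children, we find
\[
P(N_{ij}\ge x)\ge(1-e^{-\mu_2T/2})\,p^x\ge n^{-3/2}.
\]
So with high probability each block contains a pair with count at least $x$. Choose one such pair in each block, using only the counts within blocks. The four counts between the two pairs all vanish with probability $e^{-4\mu_2T}\to1$. By interlacing with this $4\times4$ principal submatrix, the two largest eigenvalues of $N$ are then at least $x$.

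\emph{Their eigenvectors have small $\ell_1$ norm.} Put $d_j=\sum_iN_{ij}$, $V=\sum_jd_j^2\,1\{d_j>x/2\}$ and $\theta=(1-m)^2/4$. By Lemma \ref{lem:count} and \eqref{eq:mean},
\[
Ee^{\theta d_j}\le\exp\{nT(\theta\nu_1+4\theta^2\sigma_1^2)\}=n^{Ac},
\]
where $A$ depends only on $m$. Since $d^2\,1\{d>x/2\}\lesssim e^{\theta d-\theta x/4}$, a small enough $c$ gives $EV\le n^{1-2\kappa}$ for some $\kappa>0$. Thus $V\le n^{1-\kappa}$ with high probability. Each column $u$ of $\hat U$ then satisfies
\[
x\|u\|_1\le\|Nu\|_1\le\sum_jd_j|u_j|\le\tfrac x2\|u\|_1+\sqrt V,
\]
so $\|u\|_1^2\le n^{1-\kappa}$.

\emph{The optimal partition is unbalanced.} Exact $k$-means maximizes the score
\[
\|\Pi\hat U\|_F^2=\sum_u\sum_b\frac1{|b|}\Bigl(\sum_{i\in b}u_i\Bigr)^2 .
\]
If both clusters have at least $n/4$ nodes, the score is at most $8n^{-\kappa}$. On the other hand, take a column $u$ and choose its sign so that its positive entries $u_{(1)}\ge u_{(2)}\ge\cdots$ have sum of squares at least $1/2$. Since $\sum_{j\le n}1/j\le1+\log n$, some $j$ has $ju_{(j)}^2\ge1/(2+2\log n)$. Making the top $j$ nodes a cluster gives a score at least this large, which exceeds $8n^{-\kappa}$. The optimal partition therefore has a cluster with fewer than $n/4$ nodes, and $r\ge1/4$.
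\end{proof}

\end{document}
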